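# Three-term recursions of optimal order for the Drazin-inverse solution of singular linear systems with convex spectral enclosures

Claude

*Autonomous unpublished manuscript*

**Summary.** The semi-iterative methods of Sidi and Kanevsky for the Drazin-inverse solution use 4-term recursions and require an ellipse that encloses the nonzero eigenvalues. We determine the shortest recursion that keeps the residual polynomials within a constant factor of the minimax value at every step, when the enclosure is any compact convex set that excludes the origin and is not a point. For every index, three terms suffice if the set has interior points, with no smoothness assumption. Four are necessary if it is a segment, and two never suffice. The main step is to construct, in every plane convex body, one infinite sequence of nodes whose Newton products are bounded by a constant times the powers of the capacity. We also show that three terms fail for certain arbitrarily small $C^1$ perturbations of an ellipse.

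*Mathematics Subject Classification:* 15A09, 30C85, 30E10, 65F10

## 1 Introduction

Let $A\in\mathbb C^{N\times N}$ be a singular matrix of index $a\ge1$. We are concerned with computing the Drazin-inverse solution $A^{\rm D}b$ of the possibly inconsistent system

$$Ax=b, \tag{1.1}$$

given a compact set $\Omega\not\ni0$ that contains the nonzero eigenvalues of $A$.

The convergence theory of semi-iterative methods for this problem is due to Eiermann, Marek, and Niethammer [EMN]. Methods for real intervals were developed by Hanke and Hochbruck [HH] for $a=1$, and by Climent, Neumann, and Sidi [CNS] for all $a$. Sidi and Kanevsky [SK] treated ellipses. Their Drazin-Chebyshev acceleration (DCA) uses a 4-term recursion, and its residual polynomials have size $O(m^a\kappa^m)$ on $\Omega$, where $\kappa$ is the asymptotic convergence factor. This order cannot be improved (Lemma 2.1). We ask how far the ellipse and the four terms can be.

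The spectral hypothesis of [SK] is that the nonzero eigenvalues lie in an open half-plane bounded by a line through the origin. Equivalently, their convex hull excludes the origin, so general convex sets are the natural enclosures. We show that on every convex $\Omega$ with interior points a 3-term recursion attains the order $m^a\kappa^m$. On a segment no 3-term recursion does, so DCA is as short as possible there.

Both facts come down to the existence of a *single* sequence $z_1,z_2,\ldots$ with

$$\max_{\lambda\in\Omega}\ \prod_{j=1}^n|\lambda-z_j|\le C\,(\operatorname{cap}\Omega)^n\qquad\text{for all } n, \tag{1.2}$$

where cap denotes logarithmic capacity. If the nodes may change with $n$, Faber polynomials give $C=2$ on convex sets, by Kövari and Pommerenke [KP]. The corresponding methods in general use all earlier iterates; see Eiermann [E]. The known nested choices, such as Leja points and reordered Fejér points, give (1.2) with a factor $e^{o(n)}$ in place of $C$; see [ENV] and [FR], and [Po] for a recent account of Leja points. For analytic boundaries one obtains (1.2) easily by putting the nodes on an interior level curve. This device is unavailable for a general convex set, whose boundary may be nowhere analytic and may have a dense set of corners. Nor can one simply put the nodes on the boundary: Wagner [W], answering a question of Erdős, showed that (1.2) then fails even for the disc, and Beck [Be] showed that a power of $n$ is lost.

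Our main result, Theorem 4.1, establishes (1.2) for every convex body, with $C$ depending only on the ratio of diameter to inradius. We have not found it in the literature. It is an existence theorem: the nodes are complex, our constant is very large, and we do not consider rounding errors.

Sect. 2 reduces the problem to (1.2). Sect. 3 contains the potential theory that we need, and Sect. 4 the construction of the nodes. In Sect. 5 we prove the lower bounds, for segments and for a class of nonconvex regions that includes some with $C^1$ boundary. Sect. 6 gives explicit nodes for the example of [SK].

## 2 General background and reduction to Newton products

Let $\Omega\not\ni0$ be a compact connected set with connected complement and more than one point. Let $\Phi$ map its exterior conformally onto $\{|w|>1\}$, with $\Phi(\lambda)\sim\lambda/\operatorname{cap}\Omega$ at infinity. Put $\kappa=1/|\Phi(0)|$, and write $\|\cdot\|_\Omega$ for the maximum norm.

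As in [SK], a *method* is a sequence of polynomials $p_m\in\Pi_m^0$, where

$$\Pi_m^0=\{p:\ \deg p\le m,\ p(0)=1,\ p'(0)=\cdots=p^{(a)}(0)=0\}.$$

With $r_0=b-Ax_0$, its iterates are given by

$$x_{m+1}=x_m+u_m(A)r_0,\qquad u_m(\lambda)=\frac{p_m(\lambda)-p_{m+1}(\lambda)}{\lambda}. \tag{2.1}$$

If $x_0=\hat x_0+\tilde x_0$ with $\hat x_0\in\mathcal R(A^a)$ and $\tilde x_0\in\mathcal N(A^a)$, then, by [CNS, Theorem 4.1],

$$x_m-A^{\rm D}b-\tilde x_0=p_m(A)(\hat x_0-A^{\rm D}b). \tag{2.2}$$

The following bound comes from a standard Bernstein-Walsh argument.

**Lemma 2.1** *There is $\varepsilon=\varepsilon(\Omega,a)>0$ such that $\|p\|_\Omega\ge\varepsilon m^a\kappa^m$ for all $p\in\Pi_m^0$ and all large $m$.*

*Proof.* Outside $\Omega$, the function $F=p/\Phi^m$ is analytic and bounded by $\|p\|_\Omega$. Moreover,

$$|F^{(a)}(0)|=|(\Phi^{-m})^{(a)}(0)|\sim|\Phi'(0)/\Phi(0)|^a\,m^a\kappa^m. \tag{2.3}$$

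Now apply Cauchy's estimate at the origin. □

Accordingly, a method has *optimal order* if $\|p_m\|_\Omega=O(m^a\kappa^m)$.

A method has an *$s$-term recursion* if, for all large $m$, $x_{m+1}$ is an affine combination of $x_m,\ldots,x_{m-s+2}$ plus a linear combination of their residuals. The coefficients may depend on $m$, but not on $A$, $b$, or $x_0$. Since $p_m'(0)=0$ for all $m$, the coefficients of the residuals sum to zero. Thus a 2-term recursion does not move. A 3-term recursion has the form

$$x_{m+1}=x_m+(\omega_mA+\mu_mI)(x_m-x_{m-1}),\quad\text{that is,}\quad u_m=(\omega_m\lambda+\mu_m)u_{m-1}. \tag{2.4}$$

This is the recursion (3.14) of [SK] without its last term.

We call a sequence that satisfies (1.2) for some $C$ a *Widom sequence* for $\Omega$.

**Theorem 2.2** (i) *If $\Omega$ has a Widom sequence consisting of interior points, then some method of optimal order has a 3-term recursion.*

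(ii) *If some method of optimal order has a 3-term recursion, then $\Omega$ has a Widom sequence in $\mathbb C$.*

*Proof.* (i) Put

$$\pi_n(\lambda)=\prod_{j=1}^n\Big(1-\frac\lambda{z_j}\Big),\qquad\frac1{\pi_n(\lambda)}=\sum_{k\ge0}h_k^{(n)}\lambda^k,\qquad p_{a+n}=\pi_n\sum_{k=0}^ah_k^{(n)}\lambda^k.$$

Then $p_{a+n}\in\Pi^0_{a+n}$. The difference $p_{a+n}-p_{a+n+1}$ is divisible by $\lambda^{a+1}\pi_n$, so comparison of leading coefficients gives

$$u_{a+n}=z_{n+1}^{-1}h_a^{(n+1)}\lambda^a\pi_n. \tag{2.5}$$

This implies (2.4), provided that $h_a^{(n)}\ne0$ for $n\ge1$. Each $h_a^{(n)}$ is a monic polynomial in $1/z_1$, so this proviso excludes only countably many values of $z_1$. We may avoid them, because moving $z_1$ within the interior changes the products on $\partial\Omega$ by a bounded factor.

The functions $\sum_{j\le n}\log|\lambda-z_j|-n\log(|\Phi(\lambda)|\operatorname{cap}\Omega)$ are harmonic outside $\Omega$, are at most $\log C$, and vanish at infinity. By Harnack's inequality they are bounded below at the origin. Hence $\|\pi_n\|_\Omega=O(\kappa^n)$. Since $|h_k^{(n)}|\le\binom{n+k-1}k\operatorname{dist}(0,\Omega)^{-k}$, the method has optimal order.

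(ii) Let $\|\cdot\|_R$ be the maximum norm on $\{|\Phi|=R\}$, where $R=2/\kappa$. The functions $p_m/(m^a\kappa^m\Phi^m)$ are uniformly bounded outside $\Omega$, and by (2.3) no subsequence tends to zero. Hence $\|p_m\|_R\asymp m^a2^m$. For a suitable fixed $L$ and all large $m$, it follows that $\|p_{m+L}-p_m\|_R\ge m^a2^m$. So there are $\varepsilon>0$ and an infinite set $\mathcal M$ of integers with bounded gaps such that $p_m\ne p_{m+1}$ and

$$\|p_m-p_{m+1}\|_R\ge\varepsilon R^m\|p_m-p_{m+1}\|_\Omega,\qquad m\in\mathcal M. \tag{2.6}$$

By (2.4), there is one sequence $\{z_j\}$ such that, for large $m$, $p_m-p_{m+1}$ is a nonzero multiple of $P_n=\prod_{j\le n}(\lambda-z_j)$. Here $n=n(m)\le m+1$ increases by $0$ or $1$ at each step.

Put $B_m=P_n/(\|P_n\|_\Omega\Phi^n)$ for $m\in\mathcal M$. Then $|B_m|\le1$, and $\|B_m\|_R\ge\varepsilon R^{m-n}$ by (2.6). Thus $n\to\infty$, and no subsequence of the $B_m$ tends to zero. By Hurwitz's theorem, the $B_m$ have boundedly many zeros in $\{|\Phi|\ge2\}$. As the zeros are nested, $\{z_j\}$ is bounded. All $B_m$ are therefore free of zeros in a fixed neighborhood of infinity, and Hurwitz's theorem shows that

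$$|B_m(\infty)|=(\operatorname{cap}\Omega)^n/\|P_n\|_\Omega$$

is bounded below. This is (1.2) for a set of $n$ with bounded gaps. Since the nodes are bounded, (1.2) follows for all $n$. □

By (2.5), the method can be run without dividing by the $h_a^{(n)}$.

**Algorithm 2.1.**

Step 1. Set $x_a=x_0$, $y=A^ar_0$, $h_0=1$, and $h_1=\cdots=h_a=0$.

Step 2. For $n=1,2,\ldots$, replace $h_k$ by $h_k+h_{k-1}/z_n$ for $k=1,\ldots,a$ in this order. Then set $x_{a+n}=x_{a+n-1}+(h_a/z_n)y$, and replace $y$ by $y-Ay/z_n$.

## 3 Potentials on convex sets

This section and the next do not involve the linear system, and we reuse some letters. We write $[t]$ for the unit mass at $t$, and put

$$\ell_t(z)=\log|z-t|,\qquad U^\sigma=\int\ell_t\,d\sigma(t).$$

The Green function of a domain $D$ is $G_D$.

### 3.1 Discretization of a measure

For $n=\sum\epsilon_k2^k$ in binary notation, let $w_n=\exp(2\pi{\rm i}\sum\epsilon_k2^{-k-1})$. This is the van der Corput ordering, used for Richardson parameters in [FR]. The points $w_0,\ldots,w_{M-1}$ split into rotated copies of the $2^k$th roots of unity, one for each nonzero binary digit of $M$.

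**Lemma 3.1** *Let $D$ be a bounded convex domain and $D_1\subset D$ a compact convex set. Let $\sigma$ be a real signed measure of total mass $1$ with compact support in $\operatorname{int}D_1$. Suppose that $\int G_D(\zeta,t)\,d\sigma(t)\ge2\eta$ on $\partial D_1$, where $0<\eta\le\frac12$. Then there are $t_0,t_1,\ldots\in D$ such that*

$$\Big|\sum_{n<M}\ell_{t_n}(z)-MU^\sigma(z)\Big|\le Ce_M\log\Big(1+\frac{\operatorname{diam}D}{\operatorname{dist}(z,D)}\Big),\qquad z\notin\overline D. \tag{3.1}$$

*Here $C$ is absolute and $e_M=\log^2(1/\eta)$. If $M$ is a multiple of a power of two $N\ge1/\eta$, one may take $e_M=e^{-N\eta/2}$.*

We call $\{t_n\}$ a *stream* for $\sigma$.

*Proof.* Write the Green potential of $\sigma$ as $\operatorname{Re}H-U^\sigma$, with $H$ analytic in $D$, and put

$$\chi(\zeta)=\exp\Big(\eta-H(\zeta)+\int\log(\zeta-t)\,d\sigma(t)\Big).$$

As $\sigma$ has mass $1$, $\chi$ is single-valued in $D$ off the convex hull of the support. We have $|\chi|\le e^{-\eta}$ on $\gamma_1=\partial D_1$, and $|\chi|\ge e^{\eta/2}$ on a convex curve $\gamma_2\subset D$ close to $\partial D$.

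For $|w|=1$, the winding number of $\chi-w$ is $0$ on $\gamma_1$ and $1$ on $\gamma_2$. So $\chi-w$ has exactly one zero $t(w)$ between the curves. Let $L(\zeta)$ be a branch of $\log(z-\zeta)$ in $D$. The residue theorem for $L\,d\log(\chi-w)$, followed by integration by parts, gives

$$L(t(w))-\int L\,d\sigma=\frac1{2\pi{\rm i}}\int_{\gamma_2}\frac{\log(1-w/\chi)}{z-\zeta}\,d\zeta-\frac1{2\pi{\rm i}}\int_{\gamma_1}\frac{\log(1-\chi/w)}{z-\zeta}\,d\zeta.$$

Take $t_n=t(w_n)$. Summing $\log(1-wX)$ over a rotated copy of the $2^k$th roots of unity gives $\log(1-w'X^{2^k})$ with $|w'|=1$. The summed numerators are therefore bounded by $\sum_k-\log(1-e^{-2^k\eta/2})$, where $k$ runs over the nonzero digits of $M$. This is at most $Ce_M$.

Finally, a convex curve has length at most $2\pi r$ in any disc of radius $r$. Hence $\int_{\gamma_i}|d\zeta|/|z-\zeta|$ is at most a constant times the logarithm in (3.1). □

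### 3.2 Local domains and flat points

From now until the end of Sect. 4, $K$ is a compact convex set of capacity $1$ that contains the disc $B(0,r_0)$, and $\Gamma=\partial K$. Constants implied by $\lesssim$ and $O(\cdot)$, and thresholds implied by "small", depend only on $r_0$.

Put $K_s=(1-s)K$. For $t\in K\setminus\{0\}$ write $t=(1-d(t))\hat t$ with $\hat t\in\Gamma$, and let $d(0)=1$. The distance between $\partial K_s$ and $\partial K_{s'}$ is comparable to $|s-s'|$, and chords of $\Gamma$ are comparable to the shorter arcs they cut off. The Green function $g$ of the exterior with pole at infinity, extended by zero to $K$, satisfies

$$\operatorname{dist}(z,K)\lesssim g(z)\lesssim\operatorname{dist}(z,K)^{1/2},\qquad|z|\le20. \tag{3.2}$$

The upper bound is classical for all continua. The lower bound is Harnack's inequality in a half-plane bounded by a supporting line.

Call $x\in\Gamma$ *$\rho$-flat* if the outer normals of $K$ vary by an angle of at most $\rho^{1/20}$ on the arc of length $2\rho\log(1/\rho)$ centered at $x$. For small $\rho$ we have two elementary facts.

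**(F1)** The points that are not $\rho$-flat are covered by at most $\rho^{-1/16}$ arcs of length $\rho$. Indeed, a maximal disjoint family of their defining arcs has at most $2\pi\rho^{-1/20}$ members, and the doubled arcs cover these points.

**(F2)** If $y\in\Gamma$ is within $O(\rho)$ of a $\rho$-flat point, then $K$ contains the sector with vertex $y$, radius $\rho$, and opening $\pi-2\rho^{1/20}$ that is symmetric about any given inner normal at $y$. Indeed, the open sector misses $\Gamma$ and meets the segment $[0,y]$.

Fix $C_0\ge1$, depending only on $r_0$ and large enough for the inclusions of supports in Sect. 4. For $c\in\partial K_\rho$ and $0<h\le\rho$, put

$$S=K_h\cap\overline B(c,C_0\rho),\quad D_1=K_{h/2}\cap\overline B(c,2C_0\rho),\quad D=\operatorname{int}K_{h/4}\cap B(c,3C_0\rho). \tag{3.3}$$

Each of these sets is at distance $\gtrsim h$ from the complement of the next, and $D$ is at distance $\gtrsim h$ from $\Gamma$. Thus, for $z\in\Gamma$ and $t\in D$,

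$$|\ell_t(z)-\ell_c(z)|\le\log\Big(1+\frac{\operatorname{diam}D}{\operatorname{dist}(z,D)}\Big)\lesssim\frac{\rho\log(1/h)}{|z-c|}. \tag{3.4}$$

**Lemma 3.2** *Let $\rho$ be small.*

(i) *There is an integer $C_1=C_1(r_0)\ge1$ such that $G_D(\zeta,t)\ge h^{C_1}$ for $\zeta,t\in D_1$.*

(ii) *If $c$ is within $O(\rho)$ of a $\rho$-flat point and $\rho^{1/20}\log(1/h)\le1$, then $G_D(\zeta,c)\gtrsim h/\rho$ for $\zeta\in D_1$.*

*Proof.* We have $G_D=\log\coth(\varrho/2)\ge2e^{-\varrho}$, where $\varrho$ is the hyperbolic distance in $D$. The hyperbolic density is at most $2/\operatorname{dist}(\cdot,\partial D)$. The distance to $\partial D$ is concave on $D$, and it is $\gtrsim\rho$ at $c$. Integration along a segment gives

$$\varrho(c,\zeta)\lesssim1+\log^+\big(\rho/\operatorname{dist}(\zeta,\partial D)\big).$$

This proves (i).

For (ii), apply (F2) at $\hat\zeta$ and contract toward $0$. We obtain a sector in $K_{h/2}$ with vertex $\zeta$ and radius $\rho/2$. Shift it backward along its axis by a small fixed multiple of $h$; it remains in $D$. Within the shifted sector, the hyperbolic distance from $\zeta$ to the midpoint of the axis is

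$$\frac{\pi}{\pi-2\rho^{1/20}}\log\frac\rho h+O(1)=\log\frac\rho h+O(1).$$

In $D$ the midpoint is at hyperbolic distance $O(1)$ from $c$, and (ii) follows. □

### 3.3 Moving the equilibrium measure inside

For polytopes, Eremenko, Lundberg, and Ramachandran [ELR] continue $g$ inward by taking the maximum of its reflections in the faces. We use their construction with all supporting lines. What we need in addition is that little mass stays near $\Gamma$.

**Lemma 3.3** *There is a probability measure $\nu$ on $\operatorname{int}K$, with $U^\nu=0$ on $\Gamma$, that has the following properties.*

(i) *Let $\rho$ be small, $\delta^{1/8}\le\rho'\le\rho^{80}$, and $\log(1/\delta)\le\rho^{-1/40}$. Let $X$ be the set of points that are both $\rho$-flat and $\rho'$-flat, and put $E=(\rho')^{1/80}$. For every arc $I\subset\Gamma$ of length $|I|\ge\delta$,*

$$\nu\{t:\ d(t)\le2\delta,\ \hat t\in X\cap I\}\lesssim E|I|. \tag{3.5}$$

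(ii) *There is an absolute $\gamma\in(0,1)$ such that $\nu\{t:d(t)\le\delta\}\lesssim\delta^\gamma$ for all $\delta>0$.*

*Proof.* Let $R_L$ denote reflection in a supporting line $L$. Put $V=g$ outside $K$, and $V(z)=\max_L\{-g(R_Lz)\}$ on $K$. Then $V$ is continuous, vanishes on $\Gamma$, and is subharmonic off $\Gamma$. If $L$ supports $K$ at $x$, then $V(z)+V(R_Lz)\ge0$ for all $z$, which gives the mean value inequality at $x$. So $V$ is subharmonic in $\mathbb C$.

Since $V=\log|z|+o(1)$ at infinity, $V=U^\nu$ for a probability measure $\nu$ on $K$. By Jensen's formula and (3.2), for $x\in\Gamma$ and small $r$,

$$\nu\big(\overline B(x,r/2)\big)\log2\le\frac1{2\pi}\int_0^{2\pi}V(x+re^{{\rm i}\phi})\,d\phi\lesssim r^{1/2}. \tag{3.6}$$

To prove (i), it suffices to show that this mean is $O(E\delta)$ when $x\in X$ and $r$ is a fixed multiple of $\delta$. Use coordinates in which $x=0$ and $K$ lies in the lower half-plane, and write $y=\operatorname{Im}z$.

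Let $s\in\{\rho,\rho'\}$, $\theta=s^{1/20}$, and $M=\max_{|z|=s}g$. In the upper half-disc of radius $s$, $g$ is at least the harmonic function that equals $g$ on the semicircle and $0$ on the diameter. By (F2), in the sector $-\theta<\arg z<\pi+\theta$ of radius $s$, $g$ is at most the harmonic function that equals $g$ on the arc and $0$ on the radii. In the rest of the disc $g$ vanishes. With $\phi=\arg z$ and $\vartheta=\pi/(\pi+2\theta)$, the two harmonic functions are

$$\sum_{n\ge1}a_n(|z|/s)^n\sin n\phi,\qquad\sum_{n\ge1}a_n'(|z|/s)^{n\vartheta}\sin n\vartheta(\phi+\theta).$$

Their Fourier coefficients satisfy $|a_n|,|a_n'|\le2M$ and $a_1'=a_1+O(\theta M)$. With $b=a_1/s\in[0,2M/s]$ we obtain

$$|g(z)-by^+|\lesssim\frac Ms\,|z|\Big(\theta\log\frac1\delta+\frac{|z|}s\Big),\qquad\delta^2\le|z|\le\frac s2. \tag{3.7}$$

First take $s=\rho$. Since $M\lesssim1$, (3.7) gives $g\lesssim\rho'/\rho$ on $|z|=\rho'$. Now take $s=\rho'$, and keep the resulting $b$ and $\theta$. Then $M/s\lesssim1/\rho\le1/E$ and $\theta\log(1/\delta)\le E^2$. Using the maximum principle for $|z|\le\delta^2$, we get

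$$g(z)=by^++O\big(E(|z|+\delta)\big),\qquad|z|\le\delta^{1/4}. \tag{3.8}$$

Here $b\lesssim1/E$ and $b\theta\lesssim E$. Also $b\gtrsim1$, by (3.2) at $z={\rm i}\delta$.

We claim that $V(z)\le by+O(E\delta)$ on $|z|=r$. This proves (i), because $y$ has mean zero on the circle.

If $z\notin K$, then $y\ge-\theta r$, and the claim follows from (3.8). Let $z\in K$, let $z^*=R_Lz$ for any supporting line $L$, and put $v=|z^*-z|/2$. Then

$$\operatorname{dist}(z^*,K)\ge v\ge\operatorname{dist}(z,\Gamma)\ge|y|-O(\theta\delta),\qquad|z^*|\le2v+r.$$

If $|z^*|>\delta^{1/4}$, then $g(z^*)\gtrsim\delta^{1/4}$ by (3.2), so $g(z^*)\ge b|y|$. Otherwise (F2) gives $(\operatorname{Im}z^*)^+\ge v-\theta|z^*|$, and (3.8) gives

$$g(z^*)\ge(b-O(E))v-O(E\delta)\ge b|y|-O(E\delta).$$

The claim follows on taking the maximum of $-g(z^*)$ over $L$.

For (ii), let $\delta$ be small, $\rho'=\delta^{1/8}$, and $\rho=\delta^{1/640}$. By (3.5), (F1), and (3.6),

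$$\nu\{d\le2\delta\}\lesssim E+\rho^{7/16}+(\rho')^{7/16}.$$

This proves (ii), and shows that $\nu(\Gamma)=0$. □

## 4 Construction of the nodes

**Theorem 4.1** *Every compact convex set in the plane with nonempty interior has a Widom sequence consisting of interior points. The constant in* (1.2) *can be bounded in terms of the ratio of the diameter to the inradius.*

We normalize the set to be the $K$ of Sect. 3, and seek nodes with $\sum_{j\le n}\ell_{z_j}\le O(1)$ on $\Gamma$. The nodes will follow $\nu$. The difficulty is that $\nu$ occupies infinitely many scales, and the discretization errors of these scales accumulate.

Only an upper bound is required, however. We therefore hide each error under a *well*, a potential that is very negative where the error is large and only slightly positive elsewhere. Near the few non-flat points the wells remain open permanently. Near flat points they are opened one at a time, and closed when the error has almost vanished. Everything is done by relocating nodes that the next coarser scale supplies.

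### 4.1 Moves, wells, and programs

Let $\rho_i=2^{-2^i}$ for $i\ge i_0$, with $i_0$ large. Let $\mathcal C_i$ consist of $\rho_i^{-4}$ points equally spaced in arclength on $\partial K_{\rho_i}$. These are the *centers of level $i$*. A *move* of level $i$ is a pair $(c,t)$ with $c\in\mathcal C_i$ and $t\in\operatorname{int}K$. It replaces a node $c$ by $t$, and its *effect* is $\ell_t-\ell_c$.

In this subsection $\rho=\rho_i$, $Q=\rho^{-19}$, and $H_c(z)=\rho^{9/10}/|z-c|$.

**Lemma 4.2** *For each $c\in\mathcal C_i$ there is a function $W_c$ with*

$$W_c+H_c\le3\rho^{1/8}\quad\text{on }\Gamma, \tag{4.1}$$

*and an infinite sequence of moves of level $i$, divided into blocks of length $Q$ that are called alternately opening and closing, with the following property. The total effect of each initial segment is $\theta W_c+O(\rho^{10})$ on $\Gamma$, with $0\le\theta\le1$. Here $\theta=1$ after each opening block, and $\theta=0$ after each closing block.*

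*Proof.* Let $\Phi$ be the exterior map of $K$. Put $w=\rho^{1/2}$, let $\zeta$ be the unimodular number with the argument of $\Phi((1+w)\hat c)$, and set

$$R(z)=\frac{2\zeta}{\Phi((1+w)z)-\zeta}.$$

The function $1+\operatorname{Re}R$ is a Poisson kernel, so it is positive and harmonic outside $(1+w)^{-1}K$. By (3.2) it is $\gtrsim\rho^{-1/4}$ at $\hat c$. By Harnack's inequality the same holds in a disc $\Delta$ about $\hat c$ of radius $\gtrsim w$. Also $R(\infty)=0$, and $|R|\lesssim1/w$ on $\partial K_\rho$.

Write $R$ as a Cauchy integral over $\partial K_\rho$, and replace the variable in the Cauchy kernel by the nearest center along the curve. This gives

$$R(z)=\sum_{c'\in\mathcal C_i}\frac{\xi_{c'}}{z-c'}+O(\rho)\quad\text{on }\Gamma,\qquad|\xi_{c'}|\le1.$$

Let $W_c$ be $-\rho^{1/8}$ times the real part of the sum. Then $W_c\le2\rho^{1/8}$ on $\Gamma$. On $\Gamma\cap\Delta$ we have $-W_c\gtrsim\rho^{-1/8}$ and $H_c\lesssim\rho^{-1/10}$. On $\Gamma\setminus\Delta$ we have $H_c\lesssim\rho^{2/5}$. This proves (4.1).

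Put $P=\rho^{-15}$. On the circle $t=c'+(2/P)e^{{\rm i}\phi}$, consider the two probability measures

$$\big(1\pm\rho^{1/8}\operatorname{Re}(\xi_{c'}e^{-{\rm i}\phi})\big)\frac{d\phi}{2\pi}.$$

Their potentials on $\Gamma$ are $\ell_{c'}\mp P^{-1}\rho^{1/8}\operatorname{Re}(\xi_{c'}/(z-c'))$. Lemma 3.1, applied in discs of radii $4/P$ and $8/P$, gives streams for them with error $O(\rho^{14})$ on $\Gamma$.

An opening block consists of $P$ rounds. In each round, every $c'\in\mathcal C_i$ is moved once, to the next node of its stream with the upper sign. A closing block uses the lower sign. A block has $P\rho^{-4}=Q$ moves. The total error, including that of an unfinished round, is $O(\rho^{-4}\rho^{14})$. □

Below we fix numbers $T_i>0$. A *program of level $i$ with drift $\tau$*, where $\tau$ is a signed measure, is an infinite sequence of moves of level $i$ such that the total effect $\Sigma_M$ of the first $M$ moves satisfies

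$$\Sigma_M\le sT_i\,U^\tau+4\rho_i^{1/8}\quad\text{on }\Gamma,\qquad M\ge0,\quad M\le s\le M+2. \tag{4.2}$$

**Lemma 4.3** *Let $J\le\rho^{-8}$ and $N\ge1$. For $l=1,\ldots,J$, let a sequence of moves of level $i$, a center $c_l\in\mathcal C_i$, and a signed measure $\tau_l$ be given. Assume that on $\Gamma$:*

(a) *$|U^{\tau_l}|\le\rho^9$;*

(b) *the total effect of the first $M$ moves of the $l$th sequence differs from $(M/N)U^{\tau_l}$ by at most $H_{c_l}$ for all $M$, and by at most $\rho^9$ when $N$ divides $M$.*

*Form a cycle of $Y=J(N+2Q)$ moves by taking, for each $l$ in turn, an opening block for $c_l$, the next $N$ moves of the $l$th sequence, and a closing block. Each $l$ uses its own copy of the sequence in Lemma 4.2. Then the successive cycles form a program with drift $(YT_i)^{-1}\sum_l\tau_l$.*

*Proof.* Suppose that $M$ moves have been made, $M_l$ of them from the $l$th sequence, and let $M\le s\le M+2$. Then $|M_l/N-s/Y|\le2$.

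For every $l$ but the current one, the well is closed and $N$ divides $M_l$. Such an $l$ contributes $(s/Y)U^{\tau_l}+O(\rho^9)$. The current $l$ contributes at most the same expression plus either $\theta W_{c_l}$ or $W_{c_l}+H_{c_l}$. Both are at most $3\rho^{1/8}$. Since $J\rho^9\le\rho$, (4.2) follows. □

### 4.2 Proof of Theorem 4.1

The constants are chosen in the order $C_1$, $i_0$, $q$, $\alpha$, $\beta$, $B$, $j_0$. All depend only on $r_0$.

*Step 1. Preparation of $\nu$.* Choose $s<\rho_{i_0}$ with $\nu(K_s)\ge\frac12$, using Lemma 3.3(ii). Sweep $\nu|_{K_s}$ onto $\partial K_{s/2}$. By Harnack's inequality, the swept measure dominates $2q$ times the sum of the harmonic measures of the points of $\mathcal C_{i_0}$, for some $q>0$. Replace this part by $2q\sum_{c\in\mathcal C_{i_0}}[c]$.

The new measure, still called $\nu$, has an atom of mass at least $2q$ at each center of level $i_0$. Outside $K_{s/2}$, neither the measure nor its potential has changed. Put

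$$\alpha=2C_1+29,\qquad T_i=q^{-1}\rho_i^{-\alpha},\qquad\beta=\frac\gamma{4(\alpha+30)},$$

and let $B\ge80(\alpha+33)$ be a power of two.

*Step 2. Decomposition of $\nu$.* For $j\ge j_0$ put $\delta=2^{-j}$, and call the restriction of $\nu$ to $\{\delta\le d<2\delta\}$ the $j$th *layer*. Let $\rho'$ be the term of $\{\rho_i\}$ in $(\delta^{2\beta},\delta^\beta]$, and let $\rho=(\rho')^{1/B}$. If $j_0$ is large, the layers lie outside $K_{s/2}$, the number $\rho$ is also a term of $\{\rho_i\}$, and Lemma 3.3(i) applies with

$$E\le\rho^{\alpha+33},\qquad j\lesssim\log(1/\rho). \tag{4.3}$$

We split the layer into pieces according to the position of $\hat t$.

- The points with $\hat t$ not $\rho$-flat form at most $\rho^{-1/16}$ *rough pieces of scale $\rho$*, by (F1).
- The remaining points with $\hat t$ not $\rho'$-flat form at most $(\rho')^{-1/16}$ *rough pieces of scale $\rho'$*.
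- The points with $\hat t\in X$ form $O(1/\rho)$ *flat pieces of scale $\rho$*.

Each piece of scale $\rho_i$ lies over an arc of length at most $\rho_i$. We attach it to a center of level $i$ within $O(\rho_i)$ of that arc. Pieces of mass zero are discarded.

Give each center of level $i+1$ a *parent* of level $i$ at distance $O(\rho_i)$. Let $m(c)$ be the total mass of the pieces attached to $c$ or to its descendants. If $c\in\mathcal C_i$, these pieces come from layers with $\delta^{2\beta}<\rho_i$. By Lemma 3.3(ii),

$$m(c)\lesssim\min\{\rho_i^{1/(2\beta)},2^{-j_0}\}^\gamma\le\rho_i^{\alpha+30}\,2^{-\gamma j_0/2}.$$

For large $j_0$, therefore,

$$m(c)T_i\le\rho_i^{30},\qquad c\in\mathcal C_i,\quad i\ge i_0. \tag{4.4}$$

*Step 3. Programs for rough pieces.* Let $\nu'$ be a rough piece of layer $j$, of mass $m'$, attached to $c\in\mathcal C_i$. Use (3.3) with scale $\rho_i$ and $h=\delta$. By Lemma 3.2(i), $\nu'/m'$ has a stream with $\eta=\delta^{C_1}/2$.

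The program begins with one opening block for $c$. For $n\ge1$, its move number $\lceil n/(m'T_i)\rceil$ takes $c$ to the $n$th node of the stream. By (4.4), these moves all come after the opening block. All other moves are $(c,c)$.

We claim that the drift is $\tau=\nu'-m'[c]$. During the opening block, (3.4) and (4.4) give $|sT_iU^\tau|\lesssim j\rho_i^{11}$, so (4.2) holds. Afterward the number of stream nodes used differs from $sm'T_i$ by at most $2$. By (3.1) and (3.4),

$$\Sigma_M-sT_iU^\tau\le W_c+O(\rho_i^{10})+O\big(j^3\rho_i/|z-c|\big).$$

By (4.3), the last term is at most $H_c$ for large $j_0$. Now (4.1) gives (4.2).

*Step 4. Programs for flat pieces.* Let $\nu_1,\ldots,\nu_J$ be the flat pieces of layer $j$, attached to $c_1,\ldots,c_J\in\mathcal C_i$. Write $\rho=\rho_i=2^{-k_0}$. For $t$ in the $l$th piece, put

$$t^{(k_0)}=c_l,\qquad t^{(k)}=(1-2^{-k})\hat t\quad(k_0<k<j),\qquad t^{(j)}=t.$$

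Define $\tau_{l,k}=\int([t^{(k)}]-[t^{(k-1)}])\,d\nu_l(t)$ for $k_0<k\le j$. The sum of these measures over $k$ is $\nu_l-\nu_l(K)[c_l]$. We construct one program for each $k$.

Use (3.3) with $c=c_l$ and $h=2^{-k}$. Both $t^{(k)}$ and $t^{(k-1)}$ lie in $S$ and within $O(h)$ of $\hat t$. For $z\notin\operatorname{int}D_1$, (3.5) gives

$$|U^{\tau_{l,k}}(z)|\lesssim\int\frac{h\,d\nu_l(t)}{h+|z-\hat t|}\lesssim Ehj.$$

Put $N=\rho^{-2}/h$, which is a power of two. Then $Y=J(N+2Q)\le\rho^{-21}/h$. Put $\tau_l=YT_i\tau_{l,k}$. The factors $h$ cancel, and (4.3) yields $|U^{\tau_l}|\lesssim q^{-1}j\rho^{12}$. For large $j_0$, then,

$$|U^{\tau_l}|\le\rho^9\quad\text{off }\operatorname{int}D_1. \tag{4.5}$$

By the maximum principle, the Green potential of $\tau_l$ in $D$ is at most $2\rho^9$ in modulus on $\partial D_1$. By Lemma 3.2(ii), the Green potential of

$$\sigma_l=[c_l]+\tau_l/N$$

is therefore at least $2h$ there. So $\sigma_l$ has a stream with $\eta=h$, and $N\eta=\rho^{-2}$.

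Consider the moves from $c_l$ to the nodes of this stream. By (3.1) and (3.4), the total effect of the first $M$ of them differs from $(M/N)U^{\tau_l}$ by $O(j^3\rho/|z-c_l|)$. When $N$ divides $M$, it differs by $O(j\exp(-\rho^{-2}/2))$. Together with (4.5), this verifies the hypotheses of Lemma 4.3. We obtain a program with drift $\sum_l\tau_{l,k}$.

*Step 5. Programs that supply the next level.* Fix $i\ge i_0$, and put

$$\rho=\rho_i,\qquad h=\rho^2,\qquad N=\rho^{-2C_1-1},\qquad Y=\rho^{-8}(N+1+2Q)\le\rho^{1-\alpha}.$$

Let $c^+\in\mathcal C_{i+1}$ have parent $c$, and put $\theta=YT_i\,m(c^+)$. Since $YT_i\le T_{i+1}$, (4.4) gives $\theta\le\rho^{60}$. With the domains (3.3), consider

$$\sigma=[c]-\frac{1-\theta}N\big([c^+]-[c]\big).$$

On $\partial D_1$ we have $G_D(\cdot,c)\ge\rho^{2C_1}$ and $G_D(\cdot,c^+)\lesssim\log(1/\rho)$. Hence $\sigma$ has a stream with $\eta=\rho^{2C_1}/4$, and $N\eta=1/(4\rho)$.

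Form a sequence of moves in groups of $N+1$. Each group consists of the move $(c,c^+)$, followed by the moves from $c$ to the next $N$ nodes of the stream. Apart from the error (3.1), the effect of a group is $\theta(\ell_{c^+}-\ell_c)$. By (3.1) and (3.4), these $\rho^{-8}$ sequences satisfy the hypotheses of Lemma 4.3, with $N+1$ in place of $N$ and with the measures $\theta([c^+]-[c])$. This requires only that $i_0$ be large in terms of $r_0$ and $C_1$.

We obtain a *supply program* of level $i$ with drift

$$\sum_{c^+\in\mathcal C_{i+1}}m(c^+)\big([c^+]-[\text{parent of }c^+]\big). \tag{4.6}$$

Any $Y$ consecutive moves of it produce every center of level $i+1$.

*Step 6. Assembly.* Level $i$ has one supply program. It also serves $O(\log(1/\rho_i))$ layers, each with at most $\rho_i^{-1/16}+O(\log(1/\rho_i))$ programs. If $j_0$ is large, only large $i$ serve any layer. Hence each level $i$ has at most $\rho_i^{-1/10}$ programs.

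Put

$$\nu_*=\nu|_{\{d\ge2^{1-j_0}\}}+\sum_{c\in\mathcal C_{i_0}}m(c)[c].$$

The drifts (4.6) carry the mass of each piece from level $i_0$ to the center to which the piece is attached. The drifts of Steps 3 and 4 carry it from there to the piece. Hence, on $\Gamma$,

$$U^{\nu_*}+\sum_{\text{programs}}U^\tau=U^\nu=0. \tag{4.7}$$

All series here converge absolutely, by Lemma 3.3(ii), (4.4), and the bound $|\ell_t|\lesssim1+\log(1/d(t))$.

We now place nodes on a time axis. Put each $c\in\mathcal C_{i_0}$ at the times $n/q$, $n\ge0$. The measure $\nu_*-q\sum_{c\in\mathcal C_{i_0}}[c]$ is positive and has some mass $m_*>0$. Lemma 3.1, applied in two fixed contractions of $K$, gives a stream $\{t_n\}$ for its normalization. Put $t_n$ at time $n/m_*$. The sum of $\ell_t$ over the nodes placed up to time $s$ is then $sU^{\nu_*}+O(1)$ on $\Gamma$.

Next we execute the programs, level by level. For $n\ge1$, each program of level $i$ applies its $n$th move $(c,t)$ to an occurrence of $c$ in the window $[nT_i,(n+1)T_i)$. Different programs use different occurrences. This is possible if every such window contains at least $\rho_i^{-1/10}$ occurrences of every center of level $i$.

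For $i=i_0$ this condition is clear. A window of level $i+1$ consists of $\rho_i^{-\alpha}$ windows of level $i$. By Step 5, the supply program of level $i$ produces in it at least $\rho_i^{-1}-1\ge\rho_{i+1}^{-1/10}$ occurrences of every center of level $i+1$. So the condition holds for all $i$. Since $T_i\to\infty$, each node is moved only finitely often.

At time $s$, the number $M$ of moves made by a program of level $i$ satisfies $M\le s/T_i\le M+2$. This includes the programs that have not yet started. By (4.2) and (4.7), the final nodes satisfy

$$\sum_{\text{time}\le s}\ell_t\le O(1)+\sum_{i\ge i_0}4\rho_i^{1/8-1/10}=O(1)\quad\text{on }\Gamma.$$

Number the nodes in order of time. At most $\rho_{i_0}^{-4}+1$ of them share a time, and each $\ell_t$ is at most $\log4$ on $\Gamma$. Thus every partial sum is bounded above by $O(1)$ on $\Gamma$, and by the maximum principle on $K$. □

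**Theorem 4.4** *Let $\Omega\not\ni0$ be compact and convex with nonempty interior. For every $a\ge1$, some method of optimal order has a 3-term recursion. If $\Omega$ contains the numerical range of the restriction of $A$ to $\mathcal R(A^a)$, its iterates satisfy*

$$\|x_m-A^{\rm D}b-\tilde x_0\|_2\le C(\Omega,a)\,m^a\kappa^m\,\|\hat x_0-A^{\rm D}b\|_2,\qquad m\ge1.$$

*Proof.* The first assertion follows from Theorems 4.1 and 2.2(i). For the second, use (2.2) and the theorem of Crouzeix and Palencia [CP]: $\|p(M)\|_2\le(1+\sqrt2)\|p\|_\Omega$ whenever the numerical range of the matrix $M$ lies in $\Omega$. □

*Remark.* With $a=0$, Algorithm 2.1 is Richardson's iteration with step sizes $1/z_n$. So, for nonsingular systems and the same sets $\Omega$, one infinite sequence of step sizes gives residual polynomials of size $O(\kappa^n)$ at every step.

## 5 Lower bounds

We show that neither convexity nor the existence of interior points can be dropped from Theorem 4.4. Let $\mu$ be the equilibrium measure of $\Omega$, and let $g=\log|\Phi|$, extended by zero.

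Case (i) below can also be deduced from Wagner's theorem [W]. The first part of the proof follows an idea of Saff and Stylianopoulos [SS]. The second part tests a smoothed potential against the next node. We recall this idea from a short argument for the circle in the discussion of Problem 119 in [Bl], credited there, to our recollection, to S. Korsky working with an AI system.

**Theorem 5.1** *The set $\Omega$ has no Widom sequence in $\mathbb C$ in either of the following cases.*

(i) *$\Omega$ is a segment.*

(ii) *$\Omega$ is a closed Jordan region, some open disc meets $\partial\Omega$ exactly in a diameter, and some disc contained in $\Omega$ touches $\partial\Omega$ at a point $x_*$ where $g(z)=o(|z-x_*|)$.*

*Proof.* Let $\operatorname{cap}\Omega=1$, and suppose that $v_n=\sum_{j\le n}\ell_{z_j}\le C$ on $\Omega$ for all $n$. We have $\int v_n\,d\mu=\sum_{j\le n}g(z_j)\ge0$. Hence $g(z_j)\to0$, and the $v_n$ are bounded in $L^1(\mu)$.

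We first show that the nodes have limit distribution $\mu$. Let $\nu$ be any weak limit of their normalized counting measures. It is supported in $\Omega$. From $v_n\le ng+C$ we get $U^\nu\le g$, and the maximum principle at infinity gives equality outside $\Omega$. In case (i) it follows that $\nu=\mu$.

In case (ii), either $U^\nu=0$ in the interior, and again $\nu=\mu$, or $U^\nu<0$ there. In the latter event, Hopf's lemma in the touching disc shows that, for some $\varepsilon>0$, the mean of $U^\nu$ on $|z-x_*|=r$ is at most $-\varepsilon r+o(r)$. But $U^\nu(x_*)\ge0$ by upper semicontinuity. This contradicts subharmonicity.

Now place the straight part of $\partial\Omega$ on the real axis. In its relative interior, $\mu$ has a positive continuous density. Choose a smooth $\varphi$ with compact support there, such that $0\le\varphi\le1$ and $\varphi=1$ near a closed interval $I$. The norms $\|\varphi v_n\|_{L^1(\mathbb R)}$ are bounded.

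Let $\Lambda=|d/dx|$. Then $\Lambda\ell_t=-\pi\varpi_t$, where $\varpi_t$ is the harmonic measure of $\mathbb R$ at $t$, and $\varpi_t=[t]$ for real $t$. We claim that

$$-\Lambda(\varphi\ell_t)=\pi\varphi\varpi_t+e_t,\qquad\|e_t\|_\infty\le C, \tag{5.1}$$

uniformly for bounded $t$. It suffices to treat nonreal $t$ and pass to the limit. We have

$$e_t(x)=-\frac1\pi\,{\rm p.v.}\!\int\frac{\varphi(x)-\varphi(y)}{(x-y)^2}\,\ell_t(y)\,dy.$$

The range $|x-y|>1$ gives a bounded contribution. So does the Taylor remainder of $\varphi$ in the range $|x-y|<1$. With $b=|x-t|$, the linear term is bounded by

$$\frac{|\varphi'(x)|}\pi\int_0^\infty\log\frac{b+s}{|b-s|}\,\frac{ds}s,$$

and this integral is finite and independent of $b$. This proves (5.1).

Let $P_\epsilon$ be the Poisson kernel of height $\epsilon$, and define the symmetric bilinear form

$$\mathcal Q(f,h)=-\int\varphi f\cdot\big(P_\epsilon*\Lambda(\varphi h)\big)\,dx.$$

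For fixed $\epsilon$ its kernel $\Lambda P_\epsilon$ is bounded, so $\mathcal Q(v_n,v_n)$ is bounded in $n$. By (5.1),

$$\mathcal Q(f,\ell_t)=\pi\int f\,\varphi\cdot\big(P_\epsilon*(\varphi\varpi_t)\big)\,dx+O(\|\varphi f\|_1),$$

uniformly in $\epsilon$. The weight multiplying $f$ is nonnegative and has mass at most $1$. Therefore $\mathcal Q(v_{j-1},\ell_{z_j})\le C$ and $\mathcal Q(\ell_{z_j},\ell_{z_j})\le C$, with $C$ independent of $\epsilon$.

If $\epsilon$ is small and $\operatorname{dist}(z_j,I)<\epsilon$, the weight has mass bounded below on $\{|x-z_j|\le5\epsilon\}$. Then $\mathcal Q(\ell_{z_j},\ell_{z_j})\le C-C^{-1}\log(1/\epsilon)$, after enlarging $C$. These indices $j$ have lower density at least $\mu(I)>0$. Consequently

$$\limsup_{n\to\infty}\frac{\mathcal Q(v_n,v_n)}n=\limsup_{n\to\infty}\frac1n\sum_{j\le n}\big(2\mathcal Q(v_{j-1},\ell_{z_j})+\mathcal Q(\ell_{z_j},\ell_{z_j})\big)\le3C-\frac{\mu(I)}C\log\frac1\epsilon.$$

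The left side is zero, and the right side is negative for small $\epsilon$. This is a contradiction. □

**Theorem 5.2** *Let $a\ge1$.*

(i) *Let $\Omega\not\ni0$ be compact and convex, and not a point. The least number of terms in a recursion for a method of optimal order is $3$ if $\Omega$ has interior points, and $4$ if $\Omega$ is a segment.*

(ii) *Every nondegenerate ellipse with the origin in its exterior has arbitrarily small $C^1$ perturbations that bound a region on which no method of optimal order has a 3-term recursion.*

*Proof.* (i) Two terms never suffice, by Sect. 2. Theorem 4.4 covers sets with interior points. On a segment, Theorems 5.1 and 2.2(ii) exclude three terms. DCA has optimal order there by [SK, Theorem 5.2], applied to the degenerate ellipse. Its 4-term recursion is defined for all large $m$, because the coefficients in [SK, (4.10)] are nonzero for large indices.

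(ii) By a small $C^1$ perturbation, make two short pieces of the ellipse straight. Near the midpoint of one of them, use coordinates in which the region lies below the real axis. Replace the boundary there by the graph $y=|x|/\log(1/|x|)$, cut off smoothly at a small scale. This perturbation too is arbitrarily small in $C^1$, and the region contains a lower half-disc at $x_*=0$.

For small $r$, the exterior meets $|z|=r$ in an arc of angle $\Theta(r)\le\pi-1/\log(1/r)$. The Ahlfors-Beurling estimate for harmonic measure [GM, Sect. IV.6] gives, for a fixed small $r_1$,

$$g(z)\le C\exp\Big(-\pi\int_{|z|}^{r_1}\frac{dr}{r\Theta(r)}\Big)\le C'|z|\Big(\log\frac1{|z|}\Big)^{-1/\pi}.$$

Thus Theorems 5.1(ii) and 2.2(ii) apply. □

## 6 An explicit example

For ellipses the construction of Sect. 4 is unnecessary. As in [SK], let $\Omega$ be bounded by the ellipse with foci $c\pm f$ and sum of semi-axes $\rho>|f|$. Let $\rho_0$ be the corresponding sum for the confocal ellipse through the origin, so that $\kappa=\rho/\rho_0$.

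Take $z_{n+1}=c+f\operatorname{Re}w_n$, with $w_n$ as in Sect. 3.1. If $\lambda=c+\frac f2(\zeta+\zeta^{-1})$, then

$$\lambda-z_{n+1}=\frac{f\zeta}2\Big(1-\frac{w_n}\zeta\Big)\Big(1-\frac{\overline w_n}\zeta\Big).$$

Grouping the $w_n$ into rotated roots of unity, and using $\prod_{k\ge0}(1+r^{2^k})=1/(1-r)$, we get

$$\|\pi_n\|_\Omega\le\kappa^n\Big(1-\frac{|f|}\rho\Big)^{-2}\prod_{k\ge0}\Big(1-\Big(\frac{|f|}{\rho_0}\Big)^{2^k}\Big)^{-2}. \tag{6.1}$$

The outer ellipse in the numerical example of [SK] has $c=11$, $f={\rm i}\sqrt{11}$, and $\rho=11$. Then $\rho_0=11+\sqrt{132}$ and $\kappa=0.489\ldots$, and (6.1) gives $\|\pi_n\|_\Omega\le3\kappa^n$ for all $n$. With these nodes, Algorithm 2.1 has the same order as DCA on this ellipse, for every index. The constant in (6.1) tends to infinity as the ellipse collapses to its focal segment, in agreement with Theorem 5.1.
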